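# One-Pass AUC Maximization with Non-smooth Losses in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming algorithms for maximizing the area under the ROC curve (AUC) need very little memory. For non-smooth losses, however, their guarantees rely on a Euclidean structure or a mirror map, and can be polynomially weaker than those of batch learning. We propose a multiscale conditional gradient algorithm for AUC maximization (MCAM) that closes this gap up to logarithmic factors. For every convex Lipschitz loss, every convex penalty with compact domain and every bounded data domain, its expected excess risk after $n$ positive–negative pairs is $\mathcal O(\mathcal R_n\log^{3/2}n)$. Here $\mathcal R_n$ is the worst-case Rademacher complexity, which is also the minimax rate with unlimited memory. MCAM makes one pass, uses $\mathcal O(d\log n)$ space, and spends $\mathcal O(d)$ operations and at most one linear minimization per pair. The same results hold for linear classification and regression.

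## 1. Introduction

A stochastic gradient method discards each example after using it, whereas a batch method may revisit the whole sample. Whether discarding the data costs statistical accuracy is a basic question in large-scale learning (Nemirovski et al., 2009; Frostig et al., 2015).

This question has shaped the work on AUC maximization, whose losses involve pairs of examples. Early online algorithms for the hinge loss kept a buffer of past examples (Zhao et al., 2011; Kar et al., 2013). For the square loss, the buffer was replaced by covariance matrices (Gao et al., 2013) and then by a saddle point formulation (Ying et al., 2016). Natole, Ying & Lyu (2018) expressed the auxiliary variables of that formulation in terms of the current iterate. Their algorithm SPAM handles strongly convex, possibly non-smooth penalties in $\mathcal O(d)$ space. Yang et al. (2021) later treated non-smooth pairwise losses in the same space. The last three analyses are Euclidean.

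A penalty, however, is chosen for its geometry, and batch learning benefits from that geometry automatically. For a $G$-Lipschitz loss, the empirical minimizer has expected excess risk at most $G\mathcal R_n$, where $\mathcal R_n$ is the Rademacher complexity of the admissible scoring functions (Bartlett & Mendelson, 2002). Euclidean methods can be far from this rate (Cheng et al., 2019).

The general remedy is mirror descent. With the right mirror map it has nearly optimal regret (Srebro et al., 2011), and it is nearly optimal statistically in many familiar spaces (Sridharan, 2012). This remedy has two limitations. First, the mirror map must be found, and the general construction of Gatmiry et al. (2024) takes time exponential in $d$. Second, regret is governed by martingale averages, which can exceed $\mathcal R_n$ by a power of $d$.

In this paper, we show that neither limitation is inherent to streaming. A single one-pass algorithm with $\mathcal O(d\log n)$ space has excess risk $\mathcal O(G\mathcal R_n\log^{3/2}n)$ in every geometry and for every convex Lipschitz loss (Theorem 2). With $\mathcal O(d)$ space, the overhead is $n^{\epsilon}$ for any fixed $\epsilon>0$. We know of no earlier one-pass algorithm with nearly linear space that attains the batch rate in this generality, even with unlimited computation. The main ingredient is a property of the conditional gradient method: over $\tau$ steps, its dual variable moves a distance proportional to $\sqrt\tau$ on average, although the direct estimate is proportional to $\tau$.

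Section 2 states the problem and the algorithm, and Section 3 proves the convergence rates. Section 4 compares them with the best possible batch and regret-based guarantees. Section 5 concludes.

## 2. Formulation and Algorithm

Examples $(x,y)$ are drawn independently from an unknown distribution on $\mathcal X\times\{\pm1\}$, where $\mathcal X\subseteq\mathbb R^d$ and $p=\Pr(y=1)\in(0,1)$. Let $\xi=x-x'$ be the difference between a positive example and an independent negative one, so that $\mathrm{AUC}(\mathbf w)=\Pr(\mathbf w^\top\xi\ge0)$. For a convex surrogate $\phi:\mathbb R\to\mathbb R$, we consider
$$
\min_{\mathbf w}\ \Big\{\Phi_\phi(\mathbf w):=\mathbb E[\phi(\mathbf w^\top\xi)]+\Omega(\mathbf w)\Big\},\tag{1}
$$
and write $\mathcal E_\phi(\mathbf w)=\Phi_\phi(\mathbf w)-\min\Phi_\phi$. The main example is the hinge loss $\phi(s)=(1-s)_+$. We make two assumptions throughout.

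- (A1) $\Omega$ is convex and lower semicontinuous, and its domain $K=\{\Omega<\infty\}$ is nonempty and compact.
- (A2) $\xi$ lies almost surely in a bounded set $\Xi$, for example $\Xi=\mathcal X-\mathcal X$.

If $\phi\ge0$, a penalty such as the $\ell_1$ norm or the elastic net can be restricted to $\{\Omega\le\phi(0)+\Omega(0)\}$. This enforces (A1) without changing the solutions.

The geometry enters through
$$
\|g\|_K=\max_{\mathbf u,\mathbf v\in K}\langle g,\mathbf u-\mathbf v\rangle,\qquad
R(m)=\sup_{\xi_1,\dots,\xi_m\in\Xi}\mathbb E\Big\|\sum_{i=1}^m\varepsilon_i\xi_i\Big\|_K,\qquad
\mathcal R_n=\frac{R(n)}n,\tag{2}
$$
where the $\varepsilon_i$ are independent uniform signs. Thus $\mathcal R_n$ is twice the usual worst-case Rademacher complexity of $\{\xi\mapsto\mathbf w^\top\xi:\mathbf w\in K\}$. The function $R$ is nondecreasing by Jensen's inequality and subadditive by the triangle inequality. We put $M=R(1)=\sup_{\xi\in\Xi}\|\xi\|_K$ and exclude the trivial case $M=0$.

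Independent copies of $\xi$, which we call *pairs*, are obtained by holding one example until the opposite label arrives, taking the difference, and starting again. On average, a pair consumes fewer than $1/(p(1-p))$ examples, of which fewer than two belong to the minority class. We therefore measure the sample size by the number $n$ of pairs.

### 2.1. Smoothed Saddle Formulation

Let $\phi$ be convex and $G$-Lipschitz, with conjugate $\phi^*$. For $\mu>0$, following Nesterov (2005), define
$$
\phi_\mu(s)=\max_{|\alpha|\le G}\Big\{\alpha s-\phi^*(\alpha)-\frac\mu2\alpha^2\Big\}.\tag{3}
$$
Substituting (3) into (1) gives a saddle point problem whose dual variable is a function of $\xi$. As in SPAM, the optimal dual variable is determined by $\mathbf w$, so it needs no separate storage. For the hinge loss, it is $(\mathbf w^\top\xi-1)/\mu$ clipped to $[-1,0]$.

Our algorithm is run on a convex loss $\psi$ with $L$-Lipschitz derivative. This is either $\phi_\mu$ or, if it is already smooth, $\phi$ itself. Write
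$$
f(\mathbf w)=\mathbb E[\psi(\mathbf w^\top\xi)],\qquad \alpha_{\mathbf w}(\xi)=\psi'(\mathbf w^\top\xi),\qquad \nabla f(\mathbf w)=\mathbb E[\alpha_{\mathbf w}(\xi)\xi].
$$
Let $\mathbf w^*$ minimize $\Phi_\psi$. For a function $a$ of $\xi$, put $\|a\|_{L^2}^2=\mathbb E[a(\xi)^2]$. The following facts are standard.

**Proposition 1.** *(i) The function $\phi_\mu$ is convex and satisfies $\phi-\mu G^2/2\le\phi_\mu\le\phi$. Its derivative is bounded by $G$ and is $(1/\mu)$-Lipschitz.*

*(ii) For all $\mathbf w,\mathbf v\in K$,*
$$
\|\alpha_{\mathbf w}-\alpha_{\mathbf v}\|_{L^2}^2\le2L\big[f(\mathbf w)-f(\mathbf v)-\langle\nabla f(\mathbf v),\mathbf w-\mathbf v\rangle\big],\tag{4}
$$
$$
\|\alpha_{\mathbf w}-\alpha_{\mathbf w^*}\|_{L^2}^2\le2L\,\mathcal E_\psi(\mathbf w).\tag{5}
$$

*Proof.* For $\mu=0$, the maximum in (3) equals $\phi(s)$, which gives the two bounds on $\phi_\mu$. For $\mu>0$, the maximand is affine in $s$ and $\mu$-strongly concave in $\alpha$. Hence $\phi_\mu$ is convex, and the maximizer is unique, is $(1/\mu)$-Lipschitz in $s$, and equals $\phi_\mu'(s)$.

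For (ii), fix $s'$. The function $q(r)=\psi(r)-\psi'(s')r$ is minimized at $s'$, so
$$
q(s')\le q\big(s-q'(s)/L\big)\le q(s)-q'(s)^2/(2L).
$$
Taking $s=\mathbf w^\top\xi$ and $s'=\mathbf v^\top\xi$ and averaging proves (4). Inequality (5) follows from (4) and the optimality condition $-\langle\nabla f(\mathbf w^*),\mathbf w-\mathbf w^*\rangle\le\Omega(\mathbf w)-\Omega(\mathbf w^*)$. □

### 2.2. Proposed Algorithm and Interpretation

The penalty is accessed only through a measurable selection
$$
\mathrm{lin}_\Omega(g)\in\arg\min_{\mathbf s}\{\langle g,\mathbf s\rangle+\Omega(\mathbf s)\}.
$$
This is the proximal gradient step with its quadratic term removed, and it involves no norm. Our space bounds count real numbers and exclude the workspace of this step.

Each gradient is estimated by correcting an earlier estimate. Fix an integer base $b\ge2$. For $t\ge1$, let $\tau(t)$ be the largest power of $b$ dividing $t$. Let $\pi(t)$ be obtained from $t$ by setting its lowest nonzero base-$b$ digit to zero. Equivalently, $\pi(t)$ is $t$ rounded down to a multiple of $b\tau(t)$. We abbreviate $\alpha_t=\alpha_{\mathbf w_t}$.

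---

**Algorithm 1** Multiscale Conditional Gradient AUC Maximization (MCAM)

**Input:** budget $n\ge128$, base $b\ge2$, loss $\psi$.

Set $J=\lceil\log_b n\rceil$ and $\hat{\mathbf w}=\mathrm{lin}_\Omega(0)$.

**For** each stage length $T=4,8,16,\dots$ with $T\le n/(4J)$:

1. Set $\mathbf w_0=\hat{\mathbf w}$ and $\eta=4/T$.
2. Let $g_0$ be the average of $\alpha_0(\xi)\xi$ over $JT$ new pairs.
3. **For** $t=0,\dots,T-1$:
   - If $t\ge1$, let $g_t$ be $g_{\pi(t)}$ plus the average of $(\alpha_t(\xi)-\alpha_{\pi(t)}(\xi))\xi$ over $\tau(t)$ new pairs.
   - Set $\mathbf s_t=\mathrm{lin}_\Omega(g_t)$ and $\mathbf w_{t+1}=(1-\eta)\mathbf w_t+\eta\mathbf s_t$.
4. Set $\hat{\mathbf w}=\mathbf w_T$.

**Output:** $\hat{\mathbf w}$.

---

The condition $n\ge128$ gives $n\ge16J$, so at least one stage is run. Within a stage, $\tau(t)$ takes at most $J$ values, and each value $\tau$ occurs at most $T/\tau$ times. Therefore
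$$
\sum_{t=1}^{T-1}\tau(t)\le JT.\tag{6}
$$
A stage reads at most $2JT$ pairs, and all stages together read at most $n$.

After step $t$, the only stored estimates $(\mathbf w_a,g_a)$ that can be needed again have $a\in\{t,\pi(t),\pi(\pi(t)),\dots,0\}$. There are at most $J+1$ of these, so the space is $\mathcal O(Jd)$. Each pair costs $\mathcal O(d)$ operations, and every step reads at least one pair.

The next lemma explains why short batches suffice for the corrections. It concerns one stage and holds for arbitrary vectors $g_t$. Put $\omega_0=\Omega(\mathbf w_0)$ and $\omega_{t+1}=(1-\eta)\omega_t+\eta\Omega(\mathbf s_t)$, and define
$$
\begin{aligned}
h_t&=f(\mathbf w_t)+\omega_t-\Phi_\psi(\mathbf w^*),\\
V_t&=\max_{\mathbf s\in K}\big\{\langle\nabla f(\mathbf w_t),\mathbf w_t-\mathbf s\rangle+\omega_t-\Omega(\mathbf s)\big\},\\
u_t&=\eta\|\delta_t\|_K+\tfrac12L\eta^2M^2,\qquad\text{where }\delta_t=g_t-\nabla f(\mathbf w_t).
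\end{aligned}
$$
Convexity of $\Omega$ gives $\omega_t\ge\Omega(\mathbf w_t)$. Taking $\mathbf s=\mathbf w^*$ and using convexity of $f$, we obtain
$$
V_t\ge h_t\ge\mathcal E_\psi(\mathbf w_t)\ge0,\qquad h_0=\mathcal E_\psi(\mathbf w_0).\tag{7}
$$

**Lemma 1.** *For $0\le c\le t<T$,*
$$
h_{t+1}\le h_t-\eta V_t+u_t,\tag{8}
$$
$$
\|\alpha_t-\alpha_c\|_{L^2}^2\le2L\Big((t-c)\eta V_c+\sum_{i=c}^{t-1}u_i\Big).\tag{9}
$$

*Proof.* Since $|(\mathbf s_t-\mathbf w_t)^\top\xi|\le M$, smoothness of $\psi$ gives
$$
h_{t+1}\le h_t+\eta\big[\langle\nabla f(\mathbf w_t),\mathbf s_t-\mathbf w_t\rangle+\Omega(\mathbf s_t)-\omega_t\big]+\tfrac12L\eta^2M^2.
$$
By the definition of $\mathbf s_t$, every $\mathbf s\in K$ satisfies
$$
\langle\nabla f(\mathbf w_t),\mathbf s_t\rangle+\Omega(\mathbf s_t)\le\langle\nabla f(\mathbf w_t),\mathbf s\rangle+\Omega(\mathbf s)+\langle\delta_t,\mathbf s-\mathbf s_t\rangle.
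$$
The bracket is therefore at most $-V_t+\|\delta_t\|_K$, which proves (8).

Next, let $\lambda_i=\eta(1-\eta)^{t-1-i}\in[0,\eta]$. Unrolling the two averaging recursions gives
$$
\mathbf w_c-\mathbf w_t=\sum_{i=c}^{t-1}\lambda_i(\mathbf w_c-\mathbf s_i),\qquad
\omega_c-\omega_t=\sum_{i=c}^{t-1}\lambda_i(\omega_c-\Omega(\mathbf s_i)).
$$
Every $\mathbf s_i$ is a candidate in the maximum defining $V_c$. Hence
$$
\langle\nabla f(\mathbf w_c),\mathbf w_c-\mathbf w_t\rangle+\omega_c-\omega_t\le(t-c)\eta V_c.
$$
Adding $h_t-h_c$ to both sides yields
$$
f(\mathbf w_t)-f(\mathbf w_c)-\langle\nabla f(\mathbf w_c),\mathbf w_t-\mathbf w_c\rangle\le(t-c)\eta V_c+h_t-h_c.
$$
By (7) and (8), $h_t-h_c\le\sum_{i=c}^{t-1}u_i$. Now apply (4). □

Inequality (8) is the usual descent estimate. The important feature of (9) is that the *squared* displacement is linear in the elapsed time.

To see its effect informally, take $G=M=1$, $L=1/\mu$ and $\mathcal R_n\approx n^{-1/2}$. A correction spanning $\tau$ steps and using $\tau$ pairs has error about $\|\alpha_t-\alpha_{t-\tau}\|_{L^2}/\sqrt\tau$. Lipschitz continuity bounds the numerator only by about $\min\{1,\tau/(\mu T)\}$. After balancing against the smoothing bias $\mu$, this leads to the rate $T^{-1/3}$. In contrast, if $V_c$ and $u_i/\eta$ are of order $\mu$, then (9) bounds the numerator by about $\sqrt{\tau/T}$. Every time scale then contributes an error of order $T^{-1/2}$. Section 3 makes this reasoning rigorous.

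**More related work.** The building blocks of MCAM are known. Its update is the conditional gradient step (Frank & Wolfe, 1956; Jaggi, 2013), which is dual to subgradient descent (Bach, 2015). Nested gradient corrections appear in Zhou et al. (2018). Asi et al. (2021) combined a binary tree of corrections with conditional gradient steps for private optimization of smooth losses in $\ell_1$ geometry, and theirs is the closest algorithm to ours. Using an earlier iterate as the comparator, as in (9), recalls the last-iterate analysis of Shamir & Zhang (2013).

Xie et al. (2020) obtain the rate $\widetilde{\mathcal O}(n^{-1/2})$ with conditional gradient steps for smooth losses. Vladarean et al. (2020) combine such steps with smoothing and variance reduction. Thekumparampil et al. (2020) attain the optimal non-smooth rate using linear minimization, with Euclidean constants. Flammarion & Bach (2017) treat composite least squares in Bregman geometries. For Lipschitz optimization in general spaces, the recent first-order bound of Bullins et al. (2026) is expressed through a sequential fat-shattering dimension. Our contribution is the bound on the dual path at all time scales (Lemma 2) and the resulting non-sequential rate for non-smooth losses.

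## 3. Convergence Analysis

In this section $C$ denotes an absolute constant, which may change between occurrences. Let
$$
\sigma_*=\|\alpha_{\mathbf w^*}\|_{L^2},\qquad\Gamma=8\sqrt n\,\mathcal R_n.
$$
For a stage of length $T$, put $S=\sum_{t=0}^{T-1}u_t$. From (7) and (8),
$$
\max_{t\le T}h_t\le h_0+S,\qquad\eta\sum_{t=0}^{T-1}V_t\le h_0+S,\qquad h_T\le e^{-4}h_0+S.\tag{10}
$$

The following deterministic lemma is the core of the analysis. Its bound does not depend on the block length.

**Lemma 2.** *For any integer $\ell\ge1$, divide $\{0,\dots,T-1\}$ into consecutive blocks $I_0,I_1,\dots$ of length $\ell$, the last possibly shorter. Then*
$$
\sum_k\max_{t\in I_k}\|\alpha_t-\alpha_{k\ell}\|_{L^2}^2\le28L(h_0+S).
$$

*Proof.* For $t\in I_0$, compare both $\alpha_t$ and $\alpha_0$ with $\alpha_{\mathbf w^*}$. By (5), (7) and (10),
$$
\|\alpha_t-\alpha_0\|_{L^2}^2\le4L(h_t+h_0)\le8Lh_0+4LS.
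$$

For $k\ge1$, choose $c$ in the preceding block $I_{k-1}$ with the smallest value of $V_c$. Then $\ell V_c\le\sum_{i\in I_{k-1}}V_i$. Write $U_k=\sum_{i\in I_k}u_i$. For $t\in I_k$ we have $t-c\le2\ell$ and $k\ell-c\le\ell$, so (9) gives
$$
\begin{aligned}
\|\alpha_t-\alpha_{k\ell}\|_{L^2}^2
&\le2\|\alpha_t-\alpha_c\|_{L^2}^2+2\|\alpha_{k\ell}-\alpha_c\|_{L^2}^2\\
&\le4L(2\ell\eta V_c+U_{k-1}+U_k)+4L(\ell\eta V_c+U_{k-1})\\
&\le12L\eta\sum_{i\in I_{k-1}}V_i+8LU_{k-1}+4LU_k.
\end{aligned}
$$
By (10), these bounds sum over $k\ge1$ to at most $12L(h_0+S)+12LS$. Including the first block gives $20Lh_0+28LS$. □

The geometry is used only in the next lemma. Its proof replaces weights by repetitions, a familiar device in the study of type constants (see Bourgain et al., 1989).

**Lemma 3.** *(i) For all positive integers $k,m$, we have $R(km)\ge\sqrt{k/3}\,R(m)$. In particular, $M\le\Gamma/2$.*

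*(ii) Let $a$ be a bounded measurable function and $\xi_1,\dots,\xi_m$ be independent pairs, with $m\le n$. Then*
$$
\mathbb E\Big\|\frac1m\sum_{i=1}^ma(\xi_i)\xi_i-\mathbb E[a(\xi)\xi]\Big\|_K\le\frac{\Gamma\|a\|_{L^2}}{\sqrt m}.
$$

*Proof.* Fix points $\xi_i\in\Xi$ and integers $k_i\ge0$. Let the $Z_i$ be independent sums of $k_i$ random signs. Since $\mathbb EZ_i^2=k_i$ and $\mathbb EZ_i^4\le3k_i^2$, Hölder's inequality gives
$$
\mathbb E|Z_i|\ge\sqrt{k_i/3}.\tag{11}
$$
The map $(c_i)\mapsto\mathbb E\|\sum_i\varepsilon_ic_i\xi_i\|_K$ is convex and even in each coordinate, so it is nondecreasing in each $|c_i|$. Moreover, $(Z_i)$ has the same law as $(\varepsilon_i|Z_i|)$. Whenever $|c_i|\le\sqrt{k_i/3}$ for all $i$, Jensen's inequality therefore gives
$$
\mathbb E\Big\|\sum_i\varepsilon_ic_i\xi_i\Big\|_K\le\mathbb E\Big\|\sum_iZ_i\xi_i\Big\|_K\le R\Big(\sum_ik_i\Big).\tag{12}
$$
Taking all $k_i=k$ proves the first claim of (i). The case $m=1$, $k=n$ gives the second.

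For a unit vector $v\in\mathbb R^m$, take $k_i=\lceil nv_i^2\rceil$ and $c_i=v_i\sqrt{n/3}$. Then $\sum_ik_i\le2n$. Using (12), $R(2n)\le2R(n)$ and homogeneity, we find for every $v\in\mathbb R^m$ that
$$
\mathbb E\Big\|\sum_i\varepsilon_iv_i\xi_i\Big\|_K\le2\sqrt{3n}\,\mathcal R_n\|v\|_2\le\frac\Gamma2\|v\|_2.
$$
By symmetrization, the left side of (ii) is at most $\frac2m\mathbb E\|\sum_i\varepsilon_ia(\xi_i)\xi_i\|_K$. Apply the last inequality conditionally on the pairs, and use $\mathbb E(\sum_ia(\xi_i)^2)^{1/2}\le\sqrt m\|a\|_{L^2}$. □

Lemma 2 bounds the dual movement in terms of the gradient errors. Lemma 3 bounds the gradient errors in terms of the dual movement. Combining them shows that each stage contracts the excess risk.

**Lemma 4.** *Let $A_T=bLJ^2\Gamma^2/T$ and $B_T=\sigma_*\Gamma/\sqrt{JT}$. Conditionally on the preceding stages, a stage of length $T$ satisfies*
$$
\mathbb E[\mathcal E_\psi(\mathbf w_T)]\le\tfrac14\mathcal E_\psi(\mathbf w_0)+5B_T+1218A_T.
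$$

*Proof.* For $t\ge1$, let $\zeta_t=\delta_t-\delta_{\pi(t)}$, the sampling error of the correction at step $t$. Then $\delta_t$ is $\delta_0$ plus the sum of $\zeta_a$ over the nonzero indices $a$ among $t,\pi(t),\pi(\pi(t)),\dots$. Each such $a$ arises by setting low digits of $t$ to zero, so $a\le t<a+\tau(a)$. Thus $\zeta_a$ affects at most $\tau(a)$ steps, and
$$
\sum_{t=0}^{T-1}\|\delta_t\|_K\le T\|\delta_0\|_K+\sum_{a=1}^{T-1}\tau(a)\|\zeta_a\|_K.\tag{13}
$$

Fix a value $\tau$ and consider blocks of length $b\tau$. Each block contains fewer than $b$ indices $a$ with $\tau(a)=\tau$, and for each of them $\pi(a)$ is the first index of the block. Applying Lemma 2 to each of the at most $J$ values of $\tau$ gives
$$
\sum_{a=1}^{T-1}\|\alpha_a-\alpha_{\pi(a)}\|_{L^2}^2\le28bJL(h_0+S).\tag{14}
$$

Put $H=h_0+\mathbb ES$, which is finite because $K$ and $\Xi$ are bounded. The iterates $\mathbf w_a$ and $\mathbf w_{\pi(a)}$ are determined before the pairs of step $a$ are read, so Lemma 3(ii) applies conditionally. We then use the Cauchy–Schwarz inequality with (6) and (14), followed by Jensen's inequality:
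$$
\begin{aligned}
\eta\,\mathbb E\sum_a\tau(a)\|\zeta_a\|_K
&\le\eta\Gamma\,\mathbb E\sum_a\sqrt{\tau(a)}\,\|\alpha_a-\alpha_{\pi(a)}\|_{L^2}\\
&\le\frac{4\Gamma}T\sqrt{JT}\sqrt{28bJLH}=4\sqrt{28A_TH}.
\end{aligned}\tag{15}
$$
For the initial batch, Lemma 3(ii) and (5) give
$$
\mathbb E\|\delta_0\|_K\le\frac{\Gamma(\sigma_*+\sqrt{2Lh_0})}{\sqrt{JT}}\le B_T+\sqrt{A_TH}.\tag{16}
$$
The remaining part of $S$ is $\frac12TL\eta^2M^2=8LM^2/T\le A_T$, by Lemma 3(i).

Combining (13), (15) and (16), and using $4+4\sqrt{28}\le26$, we obtain
$$
\mathbb ES\le4B_T+A_T+26\sqrt{A_TH}\le4B_T+1015A_T+\frac{h_0+\mathbb ES}6.
$$
Hence $\mathbb ES\le h_0/5+5B_T+1218A_T$. The result follows from (7), the last inequality in (10), and $e^{-4}+1/5\le1/4$. □

We first deduce a rate for smooth losses. The smoothness constant multiplies only the square of $\mathcal R_n$, which is what the non-smooth case requires.

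**Theorem 1.** *Assume (A1) and (A2), and let $\psi$ be convex with $L$-Lipschitz derivative. The output of MCAM satisfies*
$$
\mathbb E[\mathcal E_\psi(\hat{\mathbf w})]\le C\big(\sigma_*\mathcal R_n+bJ^3L\,\mathcal R_n^2\big).
$$

*Proof.* The starting point $\mathbf w=\mathrm{lin}_\Omega(0)$ minimizes $\Omega$. By smoothness,
$$
\mathcal E_\psi(\mathbf w)\le f(\mathbf w)-f(\mathbf w^*)\le\sigma_*M+LM^2/2.
$$
Let $T$ be the last stage length, so that $T>n/(8J)$ and there are $\log_2T-1$ stages. The additive term in Lemma 4 for the stage of length $T/2^i$ is at most $2^i(5B_T+1218A_T)$. The later stages multiply it by $4^{-i}$. Therefore
$$
\mathbb E[\mathcal E_\psi(\hat{\mathbf w})]\le\frac{4\sigma_*M+2LM^2}{T^2}+10B_T+2436A_T.
$$
We have $B_T\le8\sqrt8\,\sigma_*\mathcal R_n$ and $A_T\le512\,bJ^3L\mathcal R_n^2$. Also $2LM^2/T^2\le A_T$. Finally, $M\le4\sqrt n\,\mathcal R_n$, and $\sqrt n/T^2\le64J^2n^{-3/2}\le C$ because $J\le\lceil\log_2n\rceil$. Thus $4\sigma_*M/T^2\le C\sigma_*\mathcal R_n$. □

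Our main result follows.

**Theorem 2.** *Assume (A1) and (A2), and let $\phi$ be any convex $G$-Lipschitz loss. Run MCAM with $\psi=\phi_\mu$ and $\mu=\sqrt{bJ^3}\,\mathcal R_n/G$. It reads at most $n$ pairs in one pass, uses $\mathcal O(Jd)$ space, and satisfies*
$$
\mathbb E[\mathcal E_\phi(\hat{\mathbf w})]\le C\sqrt{bJ^3}\;G\,\mathcal R_n.
$$
*In particular:*

*(i) For $b=2$, the space is $\mathcal O(d\log n)$ and the bound is $CG\mathcal R_n\log^{3/2}n$.*

*(ii) For a positive integer $k$ and $b=\lceil n^{1/k}\rceil$, the space is $\mathcal O(kd)$ and the bound is $Ck^{3/2}n^{1/(2k)}G\mathcal R_n$.*

*Proof.* By Proposition 1(i), $\mathcal E_\phi\le\mathcal E_{\phi_\mu}+\mu G^2/2$ on $K$, and Theorem 1 applies with $L=1/\mu$ and $\sigma_*\le G$. For every $\mu>0$, this gives
$$
\mathbb E[\mathcal E_\phi(\hat{\mathbf w})]\le C\Big(G\mathcal R_n+\frac{bJ^3\mathcal R_n^2}\mu\Big)+\frac{\mu G^2}2.\tag{17}
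$$
Substitute the stated value of $\mu$. In case (ii), use $J\le k$ and $b\le2n^{1/k}$. □

The algorithm depends on $\Xi$ only through the number $\mu$. It can therefore adapt to an unknown data geometry.

**Corollary 1.** *Let $\Xi$ be the support of $\xi$, which need not be known, and suppose that a bound $\bar M\ge M$ is available. For any convex $G$-Lipschitz $\phi$, a one-pass algorithm using $2n$ pairs and $\mathcal O(d\log^2n)$ space achieves*
$$
\mathbb E[\mathcal E_\phi(\hat{\mathbf w})]\le CG\big(\mathcal R_n+\bar M/n\big)\log^{3/2}n.
$$

*Proof.* Take $b=2$ and $r_i=2^{-i}\bar M$ for $0\le i\le J$. On the first $n$ pairs, run in parallel one copy of MCAM for each $\mu_i=J^{3/2}r_i/G$. Return the output $\hat{\mathbf w}_i$ with the smallest penalized empirical $\phi$-risk on the next $n$ pairs.

Since $\mathcal R_n\le\bar M$, some $r_i$ lies in $[\mathcal R_n,2\mathcal R_n+\bar M/n]$. By (17), that copy satisfies the claimed bound. Each variable $\phi(\hat{\mathbf w}_i^\top\xi)-\phi(\hat{\mathbf w}_0^\top\xi)$ is bounded in absolute value by $GM$. Hoeffding's maximal inequality shows that the selection adds at most
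$$
2GM\sqrt{2\log(2J+2)/n}\le8G\mathcal R_n\sqrt{2\log(2J+2)}
$$
to the expected excess risk. □

Theorem 1 also gives a direct bound on the AUC. Let $\Omega$ be the indicator of $K$, and take $b=2$ and $\psi(s)=(1-s/\gamma)_+^2$ for a margin $\gamma>0$. Then $L=2/\gamma^2$, $\sigma_*^2=4f(\mathbf w^*)/\gamma^2$ and $1-\mathrm{AUC}\le f$. Hence
$$
\mathbb E[1-\mathrm{AUC}(\hat{\mathbf w})]\le2\min_{\mathbf w\in K}\mathbb E\big[(1-\mathbf w^\top\xi/\gamma)_+^2\big]+C\,\frac{\mathcal R_n^2\log^3n}{\gamma^2}.
$$
This has the form of the batch bound of Srebro et al. (2010), whose one-pass counterpart requires a strongly convex regularizer.

No proof in this section uses the fact that $\xi$ is a difference. The loss may also depend on a label drawn together with $\xi$, in which case $\alpha_{\mathbf w}$ is a function of both. Theorem 2 and Corollary 1 therefore apply unchanged to support vector machines, absolute deviation regression and quantile regression.

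## 4. Comparison with Batch and Online Algorithms

We now compare Theorem 2 with the best guarantees available to two classes of methods. In this section, $\Omega$ is the indicator of $K$, $\Xi=\mathcal X-\mathcal X$, and
$$
D=\max\Big\{1,\sup_{\mathbf w\in K,\,\xi\in\Xi}|\mathbf w^\top\xi|\Big\}.
$$

First, a standard argument with hidden signs shows that unlimited memory cannot improve on $\mathcal R_n$. This remains true with unlimited data from the majority class.

**Theorem 3.** *Let $\mathcal X$ be bounded and convex, and let $\phi$ be the hinge loss. Consider any randomized estimator $\hat{\mathbf w}\in K$ that is given $n$ positive examples and the exact distribution of the negative class. Its worst-case expected excess risk over distributions on $\mathcal X$ is at least $\mathcal R_n/(48D)$. For the loss $\phi(s)=1-s$, it is at least $\mathcal R_n/48$, and convexity of $\mathcal X$ is not needed.*

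*Proof.* Let $m=12n$, and fix $\xi_i=x_i^{+}-x_i^{-}$ for $i\le m$, with $x_i^\pm\in\mathcal X$. Choose $x_0\in\mathcal X$ and put $z_i^\pm=x_0+(x_i^\pm-x_0)/D\in\mathcal X$. Every score difference between these points is at most one, so the hinge loss equals $1-s$ on them.

Let the negative class be uniform on the $2m$ points $z_i^\pm$. Draw independent signs $\varepsilon_i$, and let the positive class be uniform on the $m$ points $z_i^{\varepsilon_i}$. Then, for $\mathbf w\in K$,
$$
\Phi_\phi(\mathbf w)=1-\frac1{2mD}\Big\langle\mathbf w,\sum_{i=1}^m\varepsilon_i\xi_i\Big\rangle.
$$
By symmetry, the expected maximum of the inner product over $K$ is $\frac12\mathbb E\|\sum_i\varepsilon_i\xi_i\|_K$.

The sample depends only on the signs in a random index set $I$, which has size at most $n$ and is independent of the signs. The other signs have conditional mean zero. Hence
$$
\mathbb E\Big\langle\hat{\mathbf w},\sum_{i=1}^m\varepsilon_i\xi_i\Big\rangle=\mathbb E\Big\langle\hat{\mathbf w},\sum_{i\in I}\varepsilon_i\xi_i\Big\rangle\le\frac{R(n)}2.
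$$
Taking the supremum over the $\xi_i$, the worst-case excess risk is at least $(R(12n)-R(n))/(48nD)$. Lemma 3(i) gives $R(12n)\ge2R(n)$. For the loss $1-s$, repeat the argument with $z_i^\pm=x_i^\pm$. □

The two classes can be interchanged in this argument. Thus MCAM is minimax optimal up to $\mathcal O(\log^{3/2}n)$ over Lipschitz losses, for every $K$ and $\mathcal X$. For convex $\mathcal X$ and bounded $D$, the same holds for the hinge loss alone.

Second, consider guarantees obtained by dividing a worst-case regret bound by $n$. These include the standard guarantees for mirror descent with any mirror map. The next example shows that they can miss the rate of Theorem 2 by a power of the dimension. It combines the low approximate rank of the greater-than matrix (see Alon et al., 2013) with the block adversary of Ben-David et al. (2009).

**Proposition 2.** *For every integer $k\ge1$, there are $d=\mathcal O(k^4)$ and polytopes $K,\mathcal X\subset\mathbb R^d$ with $D\le5/2$ such that:*

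*(i) $\mathcal R_n\le18/\sqrt n$ for all $n$.*

*(ii) For $n\ge k$, every online algorithm on $K$ has worst-case expected regret at least $\sqrt{kn}/14$ against $n$ losses $(1-\mathbf w^\top\xi_t)_+$ with $\xi_t\in\Xi$.*

*Proof.* Identify $i,j\in\{0,\dots,2^k-1\}$ with $k$-bit strings. Summing over strings $v$ of length less than $k$,
$$
\mathbb I[i>j]=\sum_v\mathbb I[v1\text{ is a prefix of }i]\;\mathbb I[v0\text{ is a prefix of }j].
$$
This is an inner product of two vectors of norm at most $\sqrt k$. By the lemma of Johnson & Lindenstrauss (1984), any $N$ vectors can be mapped to dimension $\mathcal O(\epsilon^{-2}\log N)$ so that each inner product changes by at most $\epsilon$ times the product of the norms. With $N=2^{k+1}$ and $\epsilon=k^{-3/2}/8$, we obtain $\mathbf a_i,\mathbf c_j\in\mathbb R^d$ such that
$$
\mathbf a_i^\top\mathbf c_j=\mathbb I[i>j]+\Delta_{ij},\qquad|\Delta_{ij}|\le\frac1{8\sqrt k}.
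$$
Let $K=\mathrm{conv}\{\mathbf a_i\}$ and $\mathcal X=\mathrm{conv}(\{0\}\cup\{2\mathbf c_j\})$. All scores lie in $[-1/4,9/4]$, so $D\le5/2$.

For (i), the triangle inequality, symmetry and convexity give
$$
R(n)\le8\max_{m\le n}\ \max_{j_1,\dots,j_m}\mathbb E\max_i\sum_{t=1}^m\varepsilon_t\big(\mathbb I[i>j_t]+\Delta_{ij_t}\big).
$$
After sorting the $j_t$, the indicator terms are partial sums of random signs. Their expected maximum is at most $2\sqrt n$ by Doob's inequality. The remaining terms contribute at most $\sqrt{2nk\log2}/(8\sqrt k)\le\sqrt n/4$ by Hoeffding's maximal inequality. This proves (i).

For (ii), use $k$ blocks of $m=\lfloor n/k\rfloor$ rounds, and set $\xi_t=0$ in any remaining rounds. The adversary builds a string $i$ one bit per block. If the current prefix is $v$, it takes $j=v01\cdots1$ and plays $\xi_t=\varepsilon_t\mathbf c_j/2$ throughout the block, with fresh signs. It then appends the bit $1$ if the sum $Z$ of these signs is positive, and the bit $0$ otherwise. The final string satisfies $i>j$ exactly when $Z>0$.

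On these rounds $|\mathbf w^\top\xi_t|\le1$ for all $\mathbf w\in K$, so the learner's expected total loss is $n$. In each block, the loss of $\mathbf a_i$ is at most $m-\frac12(Z_+-|Z|/8)$. By symmetry, (11) and $m\ge n/(2k)$, the expected regret is at least
$$
\frac3{16}k\,\mathbb E|Z|\ge\frac3{16}\sqrt{\frac{kn}6}\ge\frac{\sqrt{kn}}{14}.\qquad\square
$$

In this geometry, any guarantee derived from worst-case regret is at least of order $d^{1/8}/\sqrt n$, while MCAM achieves $\mathcal O(\log^{3/2}n/\sqrt n)$. The improvement is polynomial in $d$ for every sample size $n\ge k$ that is polynomial in $d$. In geometries with a known statistically optimal mirror map, such as Euclidean balls, mirror descent keeps the better bound by the logarithmic factor.

## 5. Conclusion

We showed that one pass and nearly linear space suffice to attain the minimax rate, up to a logarithmic factor, for linear scoring with any convex Lipschitz loss in any bounded geometry. The algorithm requires no mirror map, smoothness or strong convexity.

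Several questions remain. We do not know whether the logarithmic factors in the rate and the space can be removed. Our bound uses the worst-case Rademacher complexity over the support of the data, whereas batch bounds can use its average under the distribution, which may be smaller. Finally, the smoothing step relies on each loss being a function of a linear score, and the analysis does not cover arbitrary convex functions of $\mathbf w$.
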